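\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\ignorespaces}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\T}{^{\top}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Tx}{\mathrm{T}_x\mathcal{M}_x}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
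\newcommand{\Range}{\operatorname{Range}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title[Inverse-free landing methods]{Inverse-Free Landing Methods:\\ from orthogonality constraints to Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On the Stiefel manifold, a well-chosen metric turns the tangent term of the landing method into a polynomial of degree two in the iterate, so that no linear system has to be solved. We determine which other constraints admit such a metric. For a compact regular feasible set defined by quadratic equations, it exists if and only if the level sets of the constraints are those of a Euclidean Jordan algebra. Up to a change of variables, this leaves products of real, complex and quaternionic Stiefel manifolds and of Clifford--Stiefel manifolds. A single formula gives the metric in every case, including cases where symmetries cannot produce it. For arbitrary smooth constraints, such a metric forces the level sets to be algebraic and to lie on concentric ellipsoids, and it forces the Gram matrix of the constraint gradients to depend only on the constraint value.

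We also show that Newton--Schulz normal steps correspond to homogeneous cones, and thus to a strictly larger class of constraints. Finally, when orthogonality is imposed only along the edges of a graph, we compute the least degree of the tangent term over all metrics. It equals $2\kappa+2$, where $\kappa$ is the largest number of internally disjoint paths between two nonadjacent vertices.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Landing methods minimize a function under nonlinear equality constraints without computing retractions. They were introduced for orthogonality constraints by \citet{ablin2022} and \citet{gao2022}, and they owe their appeal to the fact that an iteration consists of a few matrix products.

Consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\E} f(x)\quad\text{subject to}\quad c(x)=0,
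\end{equation}
where $c\colon\E\to\F$ is a smooth map between Euclidean spaces of dimensions $N>m$. In the framework of \citet{goyensfeppon2026}, a Riemannian metric $g$ determines the iteration
\begin{equation}\label{eq:landing}
x_{k+1}=x_k+\alpha_k\bigl(d_T(x_k)+d_N(x_k)\bigr),\qquad
d_T(x)=-\mathrm{grad}^g_{\M_x}f(x)=-K(x)\nabla f(x).
\end{equation}
Here $\M_x=\{y:c(y)=c(x)\}$ is the \emph{layer} through $x$, the operator $K(x)$ encodes the metric on its tangent space, and $d_N$ is minus the $g$-gradient of $\psi=\frac12\norm{c}^2$.

The Euclidean gradient of $\psi$ always provides a cheap normal term. The difficulty lies in the tangent term, which in the Euclidean metric requires solving a system with the Gram operator $\DD c(x)\DD c(x)^*$. For the constraint $X\T X=\I_p$, another metric gives
\begin{equation}\label{eq:AP}
K(X)V=(VX\T-XV\T)X,
\end{equation}
a polynomial of degree two in $X$, although there are $p(p+1)/2$ constraints. Goyens and Feppon propose a general procedure for designing metrics with explicit search directions, and they carry it out on the Stiefel manifold. This raises the question of how far metric design can go: \emph{for which constraints does some metric yield a tangent term as simple as \eqref{eq:AP}?}

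\subsection*{Contributions}
We say that $c$ \emph{admits a quadratic tangent term} if there is a metric, defined near the feasible set, for which $K$ is a polynomial of degree at most two. No symmetry is required of the metric. For a compact feasible set, degree two turns out to be the least possible.

\medskip
\textbf{(i) Classification.} Let $c$ have degree at most two, with a compact regular feasible set. Theorem~\ref{thm:main} shows that $c$ admits a quadratic tangent term if and only if, after an affine change of variables, it has the same layers as a product of maps of the two types
\begin{align}
X&\mapsto X^*X, && X\in\mathbb K^{n\times r},\quad \mathbb K\in\{\R,\mathbb C,\mathbb H\},\label{eq:gram}\\
x&\mapsto\bigl(\norm x^2,\inner{x}{P_1x},\dots,\inner{x}{P_sx}\bigr), && P_i=P_i\T,\quad P_iP_j+P_jP_i=2\delta_{ij}\I,\quad s\ge2.\label{eq:cliff}
\end{align}
These are the quadratic maps attached to Jordan algebras of symmetric matrices. Formula \eqref{eq:KJ} gives the tangent term for all of them. It reduces to \eqref{eq:AP} on the Stiefel manifold, and it yields an inverse-free landing method for the constraints \eqref{eq:cliff}.

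\medskip
\textbf{(ii) Rigidity for smooth constraints.} The necessity part rests on a result that holds for every smooth $c$ (Theorem~\ref{thm:smooth}). A quadratic tangent term can exist only if the layers are algebraic and, in suitable coordinates, both $\norm x^2$ and $\DD c(x)\DD c(x)^*$ are functions of $c(x)$. This also settles the cases of one and two smooth constraints (Corollary~\ref{cor:two}).

\medskip
\textbf{(iii) Normal steps.} Fast local convergence calls for a normal step that reduces infeasibility quadratically. For homogeneous quadratic constraints that fix a norm, and under a nondegeneracy assumption, Theorem~\ref{thm:NS} shows that an analogue of the Newton--Schulz step exists exactly when the constraints represent a homogeneous cone.

\medskip
\textbf{(iv) All degrees for partial orthogonality.} Suppose that the columns of $X$ have unit norm and that only prescribed pairs must be orthogonal. Theorem~\ref{thm:graph} gives the exact least degree of $K$ in terms of the graph of these pairs. For example, deleting one off-diagonal equation from $X\T X=\I_p$ raises the least degree from $2$ to $2p-2$. No formula with a fixed number of matrix products then works for all $p$, whatever the metric.

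\medskip
Degree measures the length of an inverse-free formula, and our lower bounds do not apply to formulas containing matrix inverses. We do not classify noncompact feasible sets. For three or more constraints that are not quadratic, we obtain necessary conditions only.

\subsection*{Contents}
Section~\ref{sec:history} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:smooth} treats general smooth constraints, and Section~\ref{sec:jordan} proves the classification. Section~\ref{sec:NS} deals with normal steps, and Section~\ref{sec:matrix} with full and partial orthogonality constraints.

\section{Historical developments of explicit search directions}\label{sec:history}

The flow of \citet{yamashita1980} already combines a projected gradient with a correction of the constraints, and both terms use the inverse of the Gram operator. The extension of landing to general constraints by \citet{schechtman2023} also projects onto the kernel of the Jacobian. Explicit formulas have come mainly from symmetry. If the layers are orbits of a linear group whose Lie algebra has a basis $(\Omega_a)$, one may take
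\begin{equation}\label{eq:group}
K(x)=\sum_a(\Omega_ax)(\Omega_ax)\T .
\end{equation}
The double bracket flow of \citet{brockett1991} is of this type. So are \eqref{eq:AP} and its variant for $X\T BX=\I_p$ \citep{vary2024}.

For the Stiefel manifold, \citet{goyens2026} derive tangent terms from a family of $\beta$-metrics, with \eqref{eq:AP} corresponding to $\beta=1/2$. \citet{goyensfeppon2026} explain these formulas through oblique projectors. \citet{peng2026} study a class of quadratic matrix manifolds that contains the symplectic and indefinite Stiefel manifolds, with a metric whose projections need no Lyapunov solve. \citet{xiong2026} use the Newton--Schulz iteration in a second-order landing method. All these works construct directions for given constraints. We are not aware of an earlier characterization of the constraints for which such constructions exist.

\bigskip
\noindent\textbf{Links with foliations, diffusions and cones}

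\medskip\noindent
Jordan algebras of symmetric matrices were classified by \citet{jordan1934}, and their generalized Stiefel manifolds appear in \citet{faraut1994}. The Clifford examples underlie the isoparametric hypersurfaces of \citet{ferus1981} and the foliations of \citet{radeschi2014}.

The closest geometric results concern foliations of spheres by equidistant leaves. \citet{lytchak2018} prove by averaging that such foliations are algebraic. \citet{mendes2020a,mendes2020b} study the polynomials that are constant on the leaves, which form an algebra stable under the Laplacian. They show that its quadratic part is a Jordan algebra, and they arrive at the list \eqref{eq:gram}--\eqref{eq:cliff}. We reuse both the averaging and the passage to a Jordan algebra. In those works the inner product and the equidistance are hypotheses. Our task is to deduce them from the degree of $K$, and conversely to construct $K$.

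Diffusion operators with quadratic coefficients preserve the degree of polynomials, which is the starting point of \citet{bakry2021}. On the sphere, the admissible coefficients are described by \citet{larsson2017}. We also use the classical $\mathfrak{sl}_2$ generated by $\norm x^2$ and the Laplacian, and our formula for $K$ is a Casimir invariant in the spirit of \citet{howe1989}.

The outcome has a precedent in interior-point theory, where the cones with self-scaled barriers were recognized as those of Euclidean Jordan algebras \citep{guler1996}. The wider class of homogeneous cones is surveyed by \citet{tuncel2023}.

\section{Tangent operators and notation}\label{sec:notation}

Let $\mathcal D$ be the open set where $\DD c(x)$ is surjective. For $x\in\mathcal D$ we have $\Tx=\ker\DD c(x)$. Gradients, adjoints and the Laplacian $\Delta$ are Euclidean, and matrices carry the Frobenius inner product. We write $\mathcal P_k$ for the polynomials of degree at most $k$ on $\E$.

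\begin{definition}
A \emph{tangent operator} on a nonempty open set $O\subset\mathcal D$ is a smooth field of symmetric positive semidefinite operators $K(x)$ with $\Range K(x)=\Tx$. It is \emph{polynomial of degree $d$} if it is the restriction of a polynomial map of degree $d$, and \emph{quadratic} if $d\le2$. Its \emph{symbol} is $h(x,v)=\inner{v}{K(x)v}$.
\end{definition}

\begin{lemma}\label{lem:metric}
The operators $K$ that arise in \eqref{eq:landing} from a metric on $O$ are exactly the tangent operators on $O$.
\end{lemma}
\begin{proof}
If $(u_i)$ is a local $g$-orthonormal frame of the tangent spaces, then $K=\sum_iu_iu_i\T$. Conversely, a tangent operator has constant rank, so its pseudoinverse $K^+$ is smooth. For any $\lambda>0$, the metric represented by $K^++\lambda(\I-KK^+)$ gives $d_T=-K\nabla f$ and $d_N=-\nabla\psi/\lambda$.
\end{proof}

Nothing is gained by giving up the metric. Suppose that $K(x)$ is any operator with range in $\Tx$ such that $\inner{v}{K(x)v}>0$ whenever $v$ is not normal to $\M_x$. Then its symmetric part is a tangent operator. Note also that an invertible affine substitution $x=Ty+a$ replaces $K(x)$ with $T^{-1}K(Ty+a)T^{-\top}$, which has the same degree.

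\bigskip
\noindent\textbf{Layer functions}

\smallskip
A smooth function $\varphi$ on $O$ is a \emph{layer function} if its differential vanishes on all the spaces $\Tx$. Equivalently, $K\nabla\varphi=0$ on $O$. When $K$ and $\varphi$ are polynomial, this identity extends to all of $\E$. A map $q$ \emph{has the same layers as} $c$ on $O$ if $\ker\DD q(x)=\ker\DD c(x)$ for $x\in O$.

\begin{lemma}\label{lem:homog}
If $K$ is a polynomial tangent operator and $\norm x^2$ is a layer function, then $K$ has no terms of degree zero or one.
\end{lemma}
\begin{proof}
Each homogeneous part $K_j$ satisfies $K_j(x)x=0$. Thus $K_0=0$. The trilinear form $\inner{u}{K_1(z)v}$ is symmetric in $(u,v)$ and antisymmetric in $(v,z)$. The product of these two transpositions has order three and changes the sign of the form, so the form is zero.
\end{proof}

\bigskip
\noindent\textbf{The generic degree}

\smallskip
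For quadratic constraints, the Euclidean tangent projector multiplied by $\det(\DD c\,\DD c^*)$ is a polynomial tangent operator of degree at most $2m$. In general, no metric improves this by more than a factor two. The following bound is familiar from the complex of \citet{buchsbaum1964}, and we include a direct proof.

\begin{proposition}\label{prop:generic}
Let $c_i(x)=\inner{x}{A_ix}-b_i$ for $1\le i\le m$. For an open dense set of symmetric $(A_1,\dots,A_m)$, every polynomial tangent operator has degree at least $m$.
\end{proposition}
\begin{proof}
It suffices to show that the linear map $\xi\mapsto(\inner{A_ix}{\xi(x)})_i$ is injective on polynomial vector fields of degree less than $m$. This is a Zariski open condition, so one example is enough. Take $A_i=\mathrm{diag}(j^{i-1})_{1\le j\le N}$, and let $\xi\ne0$ be a polynomial field mapped to zero. Some monomial has a nonzero coefficient vector in $(x_j\xi_j(x))_j$. This vector lies in the kernel of a Vandermonde matrix with $m$ rows, so it has at least $m+1$ nonzero entries. The monomial is divisible by each of the corresponding $x_j$. Hence $\deg\xi\ge m$.
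\end{proof}

\section{Quadratic tangent terms for general smooth constraints}\label{sec:smooth}

In this section $c$ is any smooth map. We first show that a quadratic tangent operator singles out a Euclidean norm that is constant on the layers. We then show that, for this norm, the Gram operator is constant on the layers as well.

\subsection{Assumptions}
Compactness and regularity are also assumed in the convergence analysis of \citet[A1 and A3]{goyensfeppon2026}. We need them for one component of the feasible set.

\begin{assumption}\label{A1}
The set $\M$ is a compact connected component of $c^{-1}(0)$, and $\M\subset\mathcal D$.
\end{assumption}

Let $\pi$ be the nearest-point projection onto $\M$. By the inverse function theorem, $\M$ has arbitrarily small neighborhoods $U$ such that $(\pi,c)\colon U\to\M\times B$ is a diffeomorphism, where $B\subset\F$ is an open ball centered at zero. We call $U$ a \emph{tube}. Layers are now taken inside $U$. They are compact and connected, and the layer functions on $U$ are the smooth functions of $c$.

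Let $K$ be a quadratic tangent operator on a tube $U$, and set
\[
L\varphi=\dive(K\nabla\varphi).
\]
Since $\deg K\le2$, the operator $L$ maps each $\mathcal P_k$ into itself. Let $\chi\ge0$ be a nonzero smooth function with compact support in $B$. Put $w=\chi\circ c$ on $U$ and $w=0$ elsewhere. As $K\nabla w=0$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int\theta\,(L\varphi)\,w\,\mathrm dx=-\int\inner{\nabla\theta}{K\nabla\varphi}\,w\,\mathrm dx
\qquad\text{for all }\theta,\varphi\in C^\infty(U).
\end{equation}

\begin{lemma}\label{lem:L}
A function $\varphi\in C^\infty(U)$ is a layer function if and only if $L\varphi=0$. Moreover, $\mathcal P_k=(\ker L\cap\mathcal P_k)\oplus L\mathcal P_k$, and this sum is orthogonal in $L^2(w\,\mathrm dx)$.
\end{lemma}
\begin{proof}
Layer functions clearly satisfy $L\varphi=0$. If $L\varphi=0$, then \eqref{eq:ibp} with $\theta=\varphi$ gives $K\nabla\varphi=0$ wherever $w>0$, and $\chi$ is arbitrary. The decomposition holds because $L$ is symmetric on $\mathcal P_k$ by \eqref{eq:ibp}.
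\end{proof}

\subsection{Construction of an invariant norm}
The next proposition is the main step. Its proof exchanges the roles of the point and the gradient in the symbol. It uses the fact that every vector is normal to a compact layer at some point.

\begin{proposition}\label{prop:norm}
Under A\ref{A1}, if there is a quadratic tangent operator on a tube, then some quadratic polynomial with positive definite Hessian is a layer function.
\end{proposition}
\begin{proof}
Let $K_2$ be the homogeneous part of degree two of $K$. Define the symmetric operator $\widehat K(v)$, quadratic in $v$, by
\[
h_2(x,v):=\inner{v}{K_2(x)v}=\inner{x}{\widehat K(v)x}.
\]
Let $Z\subset U$ be the union of the layers over a closed ball of positive radius in $B$. This set is compact and has nonempty interior, so its width
\[
\omega(v)=\max_{x\in Z}\inner vx-\min_{x\in Z}\inner vx
\]
is a norm. Fix $v$, and let $x_+$ and $x_-$ attain the maximum and the minimum. Each is an extremum of $\inner v\cdot$ on its own layer. Hence $v$ is normal at $x_\pm$, and $h(x_\pm,v)=0$. Since $h(\cdot,v)\ge0$ on the open set $U$, we get $\nabla_xh(x_\pm,v)=0$. The map $\nabla_xh(\cdot,v)$ is affine with linear part $2\widehat K(v)$, so $\widehat K(v)(x_+-x_-)=0$. The vector $x_+-x_-$ is a subgradient of $\omega$ at $v$. Therefore
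\begin{equation}\label{eq:dual}
\widehat K(v)\nabla\omega(v)=0\qquad\text{for almost every }v\in\E .
\end{equation}

Consider the positive definite quadratic form
\[
Q_0(x)=\int_\E\inner vx^2e^{-\omega(v)}\,\mathrm dv .
\]
From $2K_2(x)v=\nabla_vh_2$ and $2\widehat K(v)x=\nabla_xh_2$, we find
\[
\dive_x\bigl(K_2(x)\nabla_x\inner vx^2\bigr)
=2h_2+\inner vx\sum_{a=1}^N\frac{\partial^2h_2}{\partial x_a\partial v_a}
=\dive_v\bigl(\widehat K(v)\nabla_v\inner vx^2\bigr).
\]
Multiply by $e^{-\omega(v)}$ and integrate by parts in $v$. This is allowed because the weight is Lipschitz and decays exponentially together with its gradient. By \eqref{eq:dual}, the result is $\dive(K_2\nabla Q_0)=0$.

Thus the quadratic part of $LQ_0$ vanishes, that is, $LQ_0\in\mathcal P_1$. By \eqref{eq:ibp}, $LQ_0$ is orthogonal to $\ker L$. Lemma~\ref{lem:L} then provides $\ell\in\mathcal P_1$ with $L\ell=LQ_0$, and shows that $Q_0-\ell$ is a layer function.
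\end{proof}

\subsection{The Gram operator is constant on the layers}
After an affine change of variables, Proposition~\ref{prop:norm} says that $\norm x^2$ is a layer function. The following consequence needs no compactness.

\begin{proposition}\label{prop:commute}
Let $K$ be a quadratic tangent operator on an open set where $\norm x^2$ is a layer function. Then $K$ is homogeneous of degree two and $L\Delta=\Delta L$. If $\varphi$ and $\theta$ are layer functions, then so is $\inner{\nabla\varphi}{\nabla\theta}$.
\end{proposition}
\begin{proof}
Homogeneity follows from Lemma~\ref{lem:homog}. Identify a function with the operator of multiplication by it. Then
\[
[L,\varphi]=2\inner{K\nabla\varphi}{\nabla\,\cdot\,}+L\varphi,
\]
so the layer functions are exactly the functions that commute with $L$. The operators
\[
\mathsf e=\tfrac12\norm x^2,\qquad \mathsf h=\inner x\nabla+\tfrac N2,\qquad \mathsf f=-\tfrac12\Delta
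\]
satisfy $[\mathsf h,\mathsf e]=2\mathsf e$, $[\mathsf h,\mathsf f]=-2\mathsf f$ and $[\mathsf e,\mathsf f]=\mathsf h$. By commutators, they make the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le4$ into a finite-dimensional $\mathfrak{sl}_2$-module. This module contains $L$. We have $[\mathsf e,L]=0$ by hypothesis and $[\mathsf h,L]=0$ by homogeneity. In a finite-dimensional module, a highest weight vector of weight zero spans a trivial submodule. Hence $[\mathsf f,L]=0$. Finally, $L$ commutes with $\Delta$, $\varphi$ and $\theta$, and so with $[[\Delta,\varphi],\theta]=2\inner{\nabla\varphi}{\nabla\theta}$.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:smooth}
Let $c$ be smooth, assume A\ref{A1}, and let $K$ be a quadratic tangent operator near $\M$. After an invertible affine change of variables, the following hold on a tube around $\M$.
\begin{enumerate}[(i)]
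\item $K$ is homogeneous of degree two.
\item $\norm x^2$, $\DD c(x)\DD c(x)^*$ and $\Delta c(x)$ are functions of $c(x)$.
\item $c$ has the same layers as a polynomial map.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{prop:norm} and~\ref{prop:commute} give (i) and the first two claims of (ii). For a component $c_i$ of $c$, we have $L\Delta c_i=\Delta Lc_i=0$. By Lemma~\ref{lem:L}, $\Delta c_i$ is a layer function.

For (iii), write Lebesgue measure on $U\simeq\M\times B$ as $j(y,b)\,\mathrm dy\,\mathrm db$, with $j$ smooth and positive. Define the layer average
\[
\bar\varphi(b)=\int_\M\varphi(y,b)j(y,b)\,\mathrm dy\Big/\int_\M j(y,b)\,\mathrm dy .
\]
Taking $\theta=1$ and all $\chi$ in \eqref{eq:ibp} shows that functions in the range of $L$ have zero average. By Lemma~\ref{lem:L}, if $\varphi$ is a polynomial, then $\bar\varphi\circ c$ is its component in $\ker L$, which is again a polynomial. Now choose a polynomial map $\varphi\colon\E\to\F$ that is $C^1$-close to $c$ on a compact neighborhood of $\M$. Then $\DD\bar\varphi$ is close to the identity near zero. Hence the polynomial map $\bar\varphi\circ c$ has the same layers as $c$ near $\M$.
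\end{proof}

\begin{remark}
The obstruction is easy to apply. For the constraints $\norm x^2=1$ and $\inner x{Ax}=b$, Proposition~\ref{prop:commute} requires $A^2x\in\mathrm{span}(x,Ax)$ on an open set. So no metric gives a quadratic tangent term if $A$ has three or more distinct eigenvalues.
\end{remark}

\section{Classification and metric construction via Jordan algebras}\label{sec:jordan}

In Section~\ref{sec:construct} we attach a quadratic tangent operator to every Jordan algebra. In Section~\ref{sec:classify} we show that no other quadratic constraints admit one. Section~\ref{sec:two} returns to smooth constraints.

\subsection{Construction of the metric from a Jordan algebra}\label{sec:construct}
By a \emph{Jordan algebra} on $\E$ we mean a linear space $\J$ of symmetric operators that contains $\I$ and is closed under $(A,B)\mapsto AB+BA$. It contains all polynomials in each of its elements, and in particular their spectral projectors. For $A,B,C\in\J$, it also contains $ABA$, hence $ABC+CBA$ by polarization, and hence $[A,[B,C]]$.

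Let $[\J,\J]$ be the span of the commutators, a space of skew-symmetric operators. Let $\Pi$ and $\Pi'$ be the orthogonal projections from the space of all operators on $\E$ onto $\J$ and $[\J,\J]$. Define
\[
q\colon\E\to\J,\qquad q(x)=\Pi(xx\T).
\]
Thus $\inner{q(x)}A=\inner x{Ax}$ for $A\in\J$. It follows that
\begin{equation}\label{eq:equiv}
\ker\DD q(x)=(\J x)^\perp,\qquad q(Ax)=Aq(x)A\quad\text{for }A\in\J .
\end{equation}
Our candidate tangent operator is
\begin{equation}\label{eq:KJ}
K_\J(x)v=q(x)v-\Pi(vx\T)x+\Pi'(vx\T)x .
\end{equation}

\begin{proposition}\label{prop:KJ}
The operator $K_\J(x)$ is symmetric, positive semidefinite and quadratic in $x$. It vanishes on $\J x$. Its range is $(\J x)^\perp$ at every point near which $\dim\J x$ is constant. These points include all $x$ such that $q(x)$ is invertible.
\end{proposition}
\begin{proof}
Write $q=q(x)$. Symmetry follows from
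\begin{equation}\label{eq:symbolJ}
\inner u{K_\J(x)v}=\inner u{qv}-\inner{\Pi(ux\T)}{\Pi(vx\T)}+\inner{\Pi'(ux\T)}{\Pi'(vx\T)} .
\end{equation}
Let $A\in\J$, and let $C$ belong to $\J$ or to $[\J,\J]$. The symmetric part of $AC$ is $\frac12(AC+CA)$ in the first case and $\frac12[A,C]$ in the second. In both cases it lies in $\J$, so
\[
\inner{Axx\T}C=\inner{xx\T}{AC}=\inner q{AC}=\inner{Aq}C .
\]
Therefore $\Pi(Axx\T)=\frac12(Aq+qA)$ and $\Pi'(Axx\T)=\frac12(Aq-qA)$. This gives
\[
K_\J(x)Ax=qAx-\tfrac12(Aq+qA)x+\tfrac12(Aq-qA)x=0 .
\]

It remains to consider $v\perp\J x$. Then $\Pi(vx\T)=0$, and \eqref{eq:symbolJ} yields
\begin{equation}\label{eq:lower}
\inner v{K_\J(x)v}\ge\inner v{qv}.
\end{equation}
If $e$ is the spectral projector of $q$ for an eigenvalue $\lambda$, then $\lambda\operatorname{tr}e=\inner qe=\norm{ex}^2$. Hence $q$ is positive semidefinite, and so is $K_\J(x)$. The same identity shows that the projector $e_0\in\J$ onto $\ker q$ satisfies $e_0x=0$.

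Suppose that $\dim\J y$ is constant for $y$ near $x$. The kernels of the maps $\J\ni A\mapsto Ay$ then form a smooth bundle. For any $u\in\E$, there is thus a smooth curve $A(t)\in\J$ with $A(0)=e_0$ and $A(t)(x+tu)=0$. Differentiating gives $e_0u=-A'(0)x$. Hence $\ker q\subset\J x$, and the right side of \eqref{eq:lower} is positive for every nonzero $v\perp\J x$.

Finally, $\norm{Ax}^2=\operatorname{tr}(AqA)$ for $A\in\J$. So $\dim\J x=\dim\J$ on the open set where $q$ is invertible.
\end{proof}

For the constraint $c(x)=q(x)-\I$, Lemma~\ref{lem:metric} with $\lambda=4$ now gives a Riemannian landing method with
\begin{equation}\label{eq:method}
d_T(x)=-K_\J(x)\nabla f(x),\qquad d_N(x)=-\tfrac12\bigl(q(x)-\I\bigr)x .
\end{equation}
It retains two basic properties of the Stiefel case, both consequences of \eqref{eq:equiv}. Along the flow $\dot x=d_T+d_N$ we have $\dot q=q(\I-q)$, so the flow lands from every point where $q$ is invertible. Moreover, $c(x+d_N(x))=\frac14c(x)^2(c(x)-3\I)$.

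\begin{remark}
Let $\E=\R^{n\times p}$ and $\J=\{X\mapsto XS:S\in\Sym(p)\}$. The two projections in \eqref{eq:KJ} act as right multiplication by the symmetric and skew-symmetric parts of $X\T V/n$. Hence $nK_\J(X)V=VX\T X-XV\T X$, which is \eqref{eq:AP}.
\end{remark}

\begin{remark}
Let $\J=\mathrm{span}(\I,P_1,\dots,P_s)$ with $P_i$ as in \eqref{eq:cliff}. The set $\{q=\I\}$ is a \emph{Clifford--Stiefel manifold}, given by $\norm x^2=N$ and $\inner x{P_ix}=0$ for all $i$. The operators $\I$, $P_i$ and $P_iP_j$ for $i<j$ are pairwise orthogonal and have squared norm $N$. Therefore
\[
NK_\J(x)v=\norm x^2v-\inner xvx+\sum_i\bigl(\inner x{P_ix}P_iv-\inner v{P_ix}P_ix\bigr)+\sum_{i<j}\inner v{P_iP_jx}P_iP_jx .
\]
In general, the group construction \eqref{eq:group} is not available here. Take nine anticommuting symmetric involutions of $\R^{16}$, which generate the full matrix algebra, and let them act on $\R^{16\times2}$ from the left. A linear vector field tangent to all layers is skew-symmetric and commutes with every $P_i$. Such fields form a space of dimension one, whereas the manifold has dimension $22$.
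\end{remark}

\subsection{Classification of quadratic constraints}\label{sec:classify}
We use the structure theorem of \citet{jordan1934} in the concrete form found in \citet{jensen1988} and \citet{mendes2020a}.

\begin{proposition}[Structure of Jordan algebras]\label{prop:structure}
For every Jordan algebra $\J$ on $\E$, there are orthogonal decompositions $\E=\bigoplus_j\E_j$ and $\J=\bigoplus_j\J_j$ with the following property. Up to an isometry of $\E_j$, either $\E_j=\mathbb K^{n\times r}$ with $\mathbb K\in\{\R,\mathbb C,\mathbb H\}$ and $\J_j=\{X\mapsto XS:S^*=S\}$, or $\J_j=\mathrm{span}(\I,P_1,\dots,P_s)$ with operators $P_i$ on $\E_j$ as in \eqref{eq:cliff}.
\end{proposition}

We can now prove the main result.

\begin{theorem}[Classification]\label{thm:main}
Let $c$ be a polynomial map of degree at most two, and assume A\ref{A1}. The following are equivalent.
\begin{enumerate}[(i)]
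\item For some metric defined near $\M$, the operator $K$ in \eqref{eq:landing} is a polynomial of degree at most two.
\item After an invertible affine change of variables, there is a Jordan algebra $\J$ such that $\Range\DD c(x)^*=\J x$ for all $x$ near $\M$.
\item After an invertible affine change of variables, $c$ has the same layers near $\M$ as a product of maps of the forms \eqref{eq:gram} and \eqref{eq:cliff}.
\end{enumerate}
In that case one may take $K=K_\J$.
\end{theorem}
\begin{proof}
Conditions (ii) and (iii) are equivalent by \eqref{eq:equiv} and Proposition~\ref{prop:structure}. If (ii) holds, then $\dim\J x=m$ near $\M$. So (i) follows from Proposition~\ref{prop:KJ} and Lemma~\ref{lem:metric}.

Assume (i). By Proposition~\ref{prop:norm}, we may suppose that $\norm x^2$ is a layer function on a tube. Let $\E_0$ be the space of vectors $a$ such that $\inner ax$ is a layer function. The orthogonal projection of $\M$ onto $\E_0$ is a single point $z$. For $a\in\E_0$, the function $\norm{x-a}^2$ is again a layer function. If $\E_0\ne\{0\}$, we may therefore move the origin within $\E_0$ so that $z\ne0$.

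Let $\J$ be the space of symmetric $A$ such that $\inner x{Ax}$ is a layer function. It contains $\I$. Since
\[
\inner{\nabla\inner x{Ax}}{\nabla\inner x{Bx}}=2\inner x{(AB+BA)x},
\]
Proposition~\ref{prop:commute} shows that $\J$ is a Jordan algebra. By definition, $\J x\subset\Range\DD c(x)^*$ on the tube.

For the reverse inclusion, write $\nabla c_i(x)=A_ix+a_i$ with $A_i$ symmetric. We have $K(x)(A_ix+a_i)=0$ identically, and $K$ is homogeneous. Hence $K(x)A_ix=0$ and $K(x)a_i=0$, that is, $A_i\in\J$ and $a_i\in\E_0$. Products of linear layer functions are layer functions, so $\J$ contains every symmetric operator with range in $\E_0$. By the choice of origin, this gives $\E_0\subset\J x$ for $x$ near $\M$. Thus $\nabla c_i(x)\in\J x$, which proves (ii).
\end{proof}

\begin{remark}
In the situation of the theorem, $\M$ is a connected component of a level set of $q$. A level set of \eqref{eq:gram} is a linear image of a Stiefel manifold. By \eqref{eq:equiv}, a level set $\{q=b\}$ of type \eqref{eq:cliff} is the image of a Clifford--Stiefel manifold under $b^{1/2}$ if $b$ is invertible. Otherwise it is a sphere or a point. So $\M$ is an affine image of a component of a product of Stiefel and Clifford--Stiefel manifolds.
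\end{remark}

\begin{remark}
Suppose that $c_i(x)=\inner x{A_ix}-b_i$ and that $\I$ lies in the span of the $A_i$. Let $\J$ be the Jordan algebra that they generate. By Propositions~\ref{prop:commute} and~\ref{prop:KJ}, condition (i) holds if and only if $\dim\J x=m$ for generic $x$. This can be tested by linear algebra.
\end{remark}

\subsection{One or two smooth constraints}\label{sec:two}
A hypersurface of a sphere is \emph{isoparametric} if its principal curvatures are constant. We use two known facts.

First, if the norm of the spherical gradient and the spherical Laplacian of $\varphi$ are functions of $\varphi$, then its regular level sets are isoparametric \citep[Chapter 3]{cecil2015}. Second, the parallel family of a compact connected isoparametric hypersurface consists either of principal orbits of a compact linear group, or of regular level sets of $\sum_i\inner x{P_ix}^2$ with $P_i$ as in \eqref{eq:cliff}. This classification is the work of many authors and was completed by \citet{miyaoka2013} and \citet{chi2020}. We need it only for sufficiency in (ii) below.

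\begin{corollary}\label{cor:two}
Let $c$ be smooth, and assume A\ref{A1}. A quadratic tangent operator exists near $\M$ if and only if, after an invertible affine change of variables, the layers near $\M$ are
\begin{enumerate}[(i)]
\item spheres centered at the origin, when $m=1$;
\item the dilates of a parallel family of isoparametric hypersurfaces of the unit sphere, when $m=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $m=1$, use Proposition~\ref{prop:norm} for necessity and $K(x)=\norm x^2\I-xx\T$ for sufficiency.

Let $m=2$, and suppose that $K$ exists. Choose coordinates as in Theorem~\ref{thm:smooth}, with $\M$ in the unit sphere. There is a component $\varphi$ of $c$ such that, near $\M$, every layer function is a function of $(\norm x^2,\varphi)$. The functions $\norm{\nabla\varphi}^2$, $\Delta\varphi$, $\inner x\nabla\varphi$ and $\inner x\nabla^2\varphi$ are layer functions. They determine the norm of the spherical gradient and the spherical Laplacian of $\varphi$. So the layers in the unit sphere are parallel and isoparametric. Since $K$ is homogeneous, their nearby dilates are layers too.

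Conversely, \eqref{eq:group} is a tangent operator when the layers are orbits. In the other case, put $z_i=\inner x{P_ix}$. The layers are the level sets of $(\norm x^2,\norm z^2)$, with $0<\norm z<\norm x^2$. For $\J=\mathrm{span}(\I,P_1,\dots,P_s)$, the operator $q(x)=(\norm x^2\I+\sum_iz_iP_i)/N$ is then invertible. Hence the range of $K_\J(x)$ consists of all directions that preserve $\norm x^2$ and $z$. The field $P_iP_jx$ preserves $\norm x^2$ and rotates $z$ in the $(i,j)$ plane. Therefore $K_\J(x)+\sum_{i<j}(P_iP_jx)(P_iP_jx)\T$ is a tangent operator.
\end{proof}

\section{Newton--Schulz normal steps and homogeneous cones}\label{sec:NS}

We now ask the corresponding question for the normal term. In this section and the next, $\M$ denotes the whole feasible set. A \emph{Newton--Schulz step} is a normal term of the form
\begin{equation}\label{eq:NS}
d_N(x)=-R(x)c(x),\qquad R\text{ affine in }x,\qquad \DD c(x)R(x)=\mathrm{Id}_\F\text{ for }x\in\M .
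\end{equation}
The last condition gives $c(x+d_N(x))=O(\norm{c(x)}^2)$ near $\M$, as for the pseudoinverse step. The normal term in \eqref{eq:method} is an example.

\begin{assumption}\label{A2}
We have $c=q-b$, where $q\colon\E\to\F$ is homogeneous quadratic and some linear combination of its components is positive definite. The set $\M$ is nonempty and contained in $\mathcal D$. Every polynomial of degree at most two that vanishes on $\M$ is a linear combination of the components of $c$.
\end{assumption}

\begin{remark}
The last condition excludes hidden equations. It follows from the others if the complex critical set of $q$ has codimension at least $m+2$. Indeed, the complex cone $\{(x,t):q(x)=t^2b\}$ is then a complete intersection that is regular in codimension one. By Serre's criterion it is normal, so its equations generate a prime ideal. The real cone over $\M\times\{1\}$ contains smooth points and is therefore Zariski dense in it. In particular, the condition holds for regular linear constraints on $X\T X$ with $X\in\R^{n\times p}$ and $n\ge p+m+1$.
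\end{remark}

Let $\Omega$ be the interior of the convex hull of $q(\E)$. This open convex cone contains $b$, because $\M\subset\mathcal D$. Its closure contains no line, because a combination of the components of $q$ is positive definite. Let $G$ be the group of invertible linear maps $\gamma$ of $\E$ such that $q\circ\gamma=\rho(\gamma)q$ for some linear map $\rho(\gamma)$. The components of $q$ are linearly independent, so $G$ is a closed subgroup of $\mathrm{GL}(\E)$ and $\rho$ is a representation preserving $\Omega$.

When $G$ acts transitively on $\Omega$, the map $q$ is a representation of a homogeneous cone, as studied by \citet{rothaus1963} and \citet{graczyk2014}.

\begin{theorem}[Newton--Schulz steps]\label{thm:NS}
Under A\ref{A2}, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a Newton--Schulz step.
\item The group $G$ acts transitively on $\Omega$.
\item For every $b'$ near $b$, the layer $q^{-1}(b')$ is the image of $\M$ under an invertible linear map.
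\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Since $\M=-\M$ and $\DD c$ is odd, we may replace $R$ with its linear part. Write $R(x)w=B_wx$ for $w\in\F$. The quadratic map $x\mapsto\DD q(x)B_wx-w$ vanishes on $\M$. By A\ref{A2}, it equals $\Lambda_w(q(x)-b)$ for an operator $\Lambda_w$ that depends linearly on $w$. Comparing degrees gives
\[
\DD q(x)B_wx=\Lambda_wq(x),\qquad \Lambda_wb=w .
\]
Hence $e^{B_w}\in G$ and $\rho(e^{B_w})=e^{\Lambda_w}$. The differential of $w\mapsto e^{\Lambda_w}b$ at zero is the identity, so the orbit of $b$ contains a neighborhood of $b$.

The group $G$ preserves the metric of \citet{thompson1963},
\[
\mathrm{dist}(u,v)=\inf\{t\ge0: e^tu-v\in\overline\Omega,\ e^tv-u\in\overline\Omega\},
\]
which induces the usual topology on $\Omega$. The orbit therefore contains a ball of one fixed radius around each of its points. It is thus open and closed in $\Omega$, which proves (ii).

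Clearly (ii) implies (iii). Assume (iii), and let $\gamma\M=q^{-1}(b')$. Then $q\circ\gamma-b'$ vanishes on $\M$, so A\ref{A2} gives $\gamma\in G$ and $\rho(\gamma)b=b'$. The orbit of $b$ thus has nonempty interior. The orbit map has constant rank, so it is a submersion by Sard's theorem. Choose a linear map $w\mapsto B_w$ into the Lie algebra of $G$ with $\mathrm d\rho(B_w)b=w$. For $x\in\M$, we obtain $\DD q(x)B_wx=\mathrm d\rho(B_w)q(x)=w$, which is (i).
\end{proof}

\begin{remark}
Condition (iii) is what allows formulas on $\M$ to be transported to the other layers. If $x=\gamma y$ with $y\in\M$ and $\gamma\in G$, then $\gamma(\I-R(y)\DD c(y))\gamma^{-1}$ is a projector onto $\Tx$. On the Stiefel manifold, take $R(Y)S=YS/2$ and let $\gamma$ be right multiplication by $(X\T X)^{1/2}$. The kernel of the projector is then $\{X(X\T X)^{-1}S:S\in\Sym(p)\}$, which is the oblique normal space of \citet[Section 7.2]{goyensfeppon2026}.
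\end{remark}

\section{Matrix optimization with full and partial orthogonality constraints}\label{sec:matrix}

Let $n\ge\max(p,2)$, and let $x_1,\dots,x_p$ be the columns of $X\in\R^{n\times p}$. Given a simple graph $\Gamma$ on $\{1,\dots,p\}$, consider the constraints
\begin{equation}\label{eq:graph}
\norm{x_i}^2=1\ \text{ for all }i,\qquad \inner{x_i}{x_j}=0\ \text{ for all edges }ij\text{ of }\Gamma .
\end{equation}
The set $\mathcal D$ contains the set $\R^{n\times p}_*$ of full-rank matrices. We first describe all quadratic tangent terms for the complete graph, that is, for the Stiefel manifold. For an arbitrary graph, we then compute the least degree of the tangent term and decide when a Newton--Schulz step exists.

\subsection{Uniqueness of the tangent term on the Stiefel manifold}
For $p=1$, the first assertion below corresponds to the description of \citet{larsson2017}.

\begin{proposition}\label{prop:unique}
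Every quadratic tangent operator for $X\T X=\I_p$ has the form
\[
K(X)V=\mathcal R(VX\T-XV\T)\,X,
\]
where $\mathcal R$ is a constant self-adjoint operator on $\Skew(n)$. If $K$ is equivariant under left multiplication by $\mathrm O(n)$, it is a positive multiple of \eqref{eq:AP}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:homog}, the symbol $h(X,V)$ is homogeneous of degree two in each argument. Tangency gives $h(X,V+XS)=h(X,V)$ for all $S\in\Sym(p)$. Let $\mathrm{SL}_2(\R)$ act on the pair $(X,V)$. Taking $S=t\I_p$ shows that $h$ is a highest weight vector of weight zero, so it is invariant. In particular $h(V,-X)=h(X,V)$, and therefore $h(X+VS,V)=h(X,V)$.

These two families of shears generate the symplectic group of $\R^{2p}$, acting on the rows of $(X\ V)$. By the first fundamental theorem of invariant theory \citep{weyl1939}, its invariants are polynomials in the symplectic products of the rows. These products are the entries of $W=VX\T-XV\T$. Hence $h=\frac12\inner W{\mathcal RW}$ with $\mathcal R$ self-adjoint, which gives the formula.

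If $K$ is equivariant, we may average $\mathcal R$ over $\mathrm O(n)$. This group acts irreducibly on $\Skew(n)$, so the average is scalar.
\end{proof}

\subsection{The least degree of the tangent term}
For distinct nonadjacent vertices $i$ and $j$, let $\kappa_{ij}$ be the largest number of paths from $i$ to $j$ with disjoint interiors. By Menger's theorem, it is also the least number of other vertices whose removal separates $i$ from $j$. Let $\kappa(\Gamma)$ be the maximum of the $\kappa_{ij}$, with $\kappa(\Gamma)=0$ for the complete graph. Separators give an upper bound on the degree, and disjoint paths give the matching lower bound.

\begin{proposition}\label{prop:upper}
The constraints \eqref{eq:graph} have a polynomial tangent operator of degree at most $2\kappa(\Gamma)+2$ on $\R^{n\times p}_*$.
\end{proposition}
\begin{proof}
Let $A$ and $S$ be disjoint sets of vertices such that every neighbor of $A$ lies in $A\cup S$. For a matrix $V$ with columns $v_1,\dots,v_p$, set
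\[
h_{A,S}(X,V)=\Bigl\|\Bigl(\bigwedge_{k\in S}x_k\Bigr)\wedge\sum_{a\in A}x_a\wedge v_a\Bigr\|^2 .
\]
This is the symbol of a positive semidefinite operator $K_{A,S}(X)$ of degree at most $2|S|+2$. For $X$ of full rank, it vanishes exactly when $\sum_{a\in A}\inner{v_a}{Wx_a}=0$ for every $W\in\Skew(n)$ that annihilates the columns in $S$. Thus the range of $K_{A,S}(X)$ consists of the matrices with columns $Wx_a$ for $a\in A$ and zero columns elsewhere, for such $W$. These directions are tangent, since they rotate $A\cup S$ rigidly and fix all columns outside $A$.

For each nonadjacent pair $\{i,j\}$, take a separator $S$ of size $\kappa_{ij}$, and let $A$ be the component of $i$ in $\Gamma\setminus S$. Let $K$ be the sum of the resulting operators and of $K_{\{1,\dots,p\},\emptyset}$. The range of $K$ is the sum of their ranges.

Let $x^1,\dots,x^p$ be the columns of $X(X\T X)^{-1}$. Choosing $W=x^j(x^i)\T-x^i(x^j)\T$ shows that the range of $K(X)$ contains $x^je_i\T$. To first order, this direction changes only the entries $(i,j)$ and $(j,i)$ of $X\T X$. After subtracting a combination of such directions, any tangent vector $\xi$ satisfies $X\T\xi+\xi\T X=0$. Then $\xi=WX$ for some $W\in\Skew(n)$ \citep[Proposition 7.1]{goyensfeppon2026}, so $\xi$ is in the range of $K_{\{1,\dots,p\},\emptyset}(X)$.
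\end{proof}

For the lower bound, fix a polynomial tangent operator $K$ and distinct nonadjacent vertices $i,j$. Put
\[
\theta(X)=\inner{x_i}{x_j},\qquad \varphi(X)=\inner{\nabla\theta(X)}{K(X)\nabla\theta(X)} .
\]
The polynomial $\varphi$ has a double zero wherever the constraints determine $\theta$ to first order.

\begin{lemma}\label{lem:double}
The polynomial $\varphi$ and its gradient vanish at $X$ in each of the following cases.
\begin{enumerate}[(i)]
\item The columns $x_i$ and $x_j$ are linearly dependent.
\item They span a plane that contains all the columns along some path from $i$ to $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\DD\theta(X)$ vanishes on $\ker\DD c(X)$. Then there is a constant $\lambda\in\F$ such that $r=\nabla\theta-\DD c^*\lambda$ vanishes at $X$. The identity $K\,\DD c^*=0$ holds on all of $\R^{n\times p}$, so $\varphi=\inner r{Kr}$ has a double zero at $X$. By continuity, it suffices to verify the supposition on a dense subset of each case. Let $\xi\in\ker\DD c(X)$, so that $\inner{\xi_k}{x_k}=0$ for every $k$.

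In case (i), assume that $x_j=\tau x_i$ with $\tau\ne0$. Then $\DD\theta(X)\xi=\tau\inner{\xi_i}{x_i}+\tau^{-1}\inner{x_j}{\xi_j}=0$.

In case (ii), assume that consecutive columns along the path are linearly independent. Let $x\mapsto x^\perp$ be a quarter turn of the plane. For $k$ on the path, the projection of $\xi_k$ onto the plane is $t_kx_k^\perp$ for some scalar $t_k$. For two vertices $k,l$ of the path, the derivative of $\inner{x_k}{x_l}$ along $\xi$ is $(t_k-t_l)\inner{x_k^\perp}{x_l}$. The edge constraints therefore make all the $t_k$ equal, and $\DD\theta(X)\xi=0$.
\end{proof}

\begin{theorem}[Exact degree]\label{thm:graph}
The least degree of a polynomial tangent operator for \eqref{eq:graph} on $\R^{n\times p}_*$ is $2\kappa(\Gamma)+2$. No smaller degree is possible on any nonempty open subset of $\mathcal D$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper}, only the lower bound remains. If $\kappa=\kappa(\Gamma)$ is zero, it follows from Lemma~\ref{lem:homog}, because the tangent spaces are nonzero. Otherwise, choose $i,j$ with $\kappa_{ij}=\kappa$, and $\kappa$ paths between them with disjoint interiors. Write
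\[
\varphi=\sum_\alpha\varphi_\alpha(x_i,x_j)\,y^\alpha,
\]
where $y$ collects the entries of the other columns.

Take a full-rank matrix in the open set where $K$ is a tangent operator. At this matrix, $\nabla\theta$ is not a combination of the constraint gradients, so $\varphi>0$. Freeze its columns $x_i$ and $x_j$. Then $\varphi$ becomes a nonzero polynomial in $y$. Use coordinates adapted to the plane $\mathrm{span}(x_i,x_j)$, and let $w_t$ collect the components, orthogonal to this plane, of the interior columns of the $t$-th path. By Lemma~\ref{lem:double}(ii), every monomial has degree at least two in each $w_t$. These $\kappa$ groups of variables are disjoint. Hence $\varphi_\alpha\not\equiv0$ for some $\alpha$ with $|\alpha|\ge2\kappa$.

By Lemma~\ref{lem:double}(i), this $\varphi_\alpha$ has a double zero at every linearly dependent pair. Any pair $(u,v)$ is the midpoint of $(2u,0)$ and $(0,2v)$. If $\varphi_\alpha$ had degree at most three, it would vanish on the line through these two double zeros, and so it would vanish identically. Thus $\deg\varphi_\alpha\ge4$, and
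\[
\deg K+2\ge\deg\varphi\ge2\kappa+4 .\qedhere
\]
\end{proof}

\begin{remark}
The least degree is two exactly for disjoint unions of complete graphs. It is four for trees with at least three vertices, and $2p-2$ for the complete graph with one edge removed. When $\Gamma$ is not complete, the feasible set contains rank-deficient matrices, and the operator of Proposition~\ref{prop:upper} may lose rank there.
\end{remark}

\subsection{Existence of a Newton--Schulz step}
The graphs in the next statement are the sparsity patterns of homogeneous matrix cones \citep{tuncel2023}, in agreement with Theorem~\ref{thm:NS}. We give a direct proof that does not require A\ref{A2}.

\begin{proposition}\label{prop:graphNS}
The constraints \eqref{eq:graph} admit a Newton--Schulz step if and only if $\Gamma$ has no induced path and no induced cycle on four vertices.
\end{proposition}
\begin{proof}
Let $\mathcal N_i$ consist of $i$ and its neighbors. The condition on $\Gamma$ is equivalent to asking that $\mathcal N_i\subset\mathcal N_j$ or $\mathcal N_j\subset\mathcal N_i$ for every edge $ij$.

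Identify $\F$ with the symmetric matrices $W$ supported on the diagonal and the edges. The constraints are invariant under $\mathrm O(n)$. After averaging, we may thus assume that $R(X)W=XB$, where $B\in\R^{p\times p}$ depends linearly on $W$. Feasible Gram matrices have the form $\I_p+Z$, with $Z$ symmetric and supported on the nonadjacent pairs, and every small such $Z$ occurs. So \eqref{eq:NS} is equivalent to
\begin{equation}\label{eq:B}
B_{ij}+B_{ji}=W_{ij}\quad\text{and}\quad(ZB+B\T Z)_{ij}=0
\qquad\text{for all such }Z\text{ and all }j\in\mathcal N_i .
\end{equation}

Suppose that $ij$ is an edge and $a\in\mathcal N_i\setminus\mathcal N_j$. The coefficient of $Z_{aj}$ in $(ZB+B\T Z)_{ai}$ is $B_{ji}$, so $B_{ji}=0$. If neither neighborhood contains the other, we obtain $B_{ij}=B_{ji}=0$. This contradicts \eqref{eq:B} when $W_{ij}\ne0$.

Conversely, orient each edge as $(k,j)$ with $\mathcal N_j\subset\mathcal N_k$. Set $B_{kj}=W_{kj}$ on these oriented edges, $B_{kk}=W_{kk}/2$, and all other entries to zero. If $j\in\mathcal N_i$ and $B_{kj}\ne0$, then $i\in\mathcal N_j\subset\mathcal N_k$, so $Z_{ik}=0$. Thus $(ZB)_{ij}=0$ whenever $j\in\mathcal N_i$, and \eqref{eq:B} holds.
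\end{proof}

The two halves of the landing update therefore obey different criteria. For the complete graph with one edge removed, a cubic normal step restores feasibility at a quadratic rate for every $p$, while every polynomial tangent term has degree at least $2p-2$.

\end{document}
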